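# Dequantizing Quantum Neural Contextual Bandits: Classical Surrogates for Randomly Initialized Circuits of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum neural networks (QNNs) have been proposed as reward models for contextual bandits. The QNTK-UCB algorithm freezes a QNN at a random initialization and uses its gradients as features, in the hope that deep circuits give features that no classical learner can compute. Existing simulation theorems do not decide whether they do, because these networks are noiseless, have arbitrary two-qubit gates, and rotate each qubit about only one axis per layer.

We rule out an exponential advantage at every depth and connectivity. Our main theorem concerns *any* circuit with $p$ independent uniform rotation angles, each used once, and arbitrary unitaries between the rotations. Its expectation value is within root-mean-square error $\varepsilon$ of a matrix product of size $p^{O(\log(1/\varepsilon))}$. This surrogate can be learned from that many non-adaptive measurements, and the order of the exponent is optimal. If every wire carries a rotation, or if the circuit consists of Clifford gates and Pauli rotations, the surrogate can be built without a quantum device. Consequently, a classical quasi-polynomial-time algorithm matches the regret of QNTK-UCB. The proof rests on a new dimension-free hypercontractive inequality for quantum circuits.

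## 1 Introduction

In a stochastic contextual bandit, a learner repeatedly sees a context for each of $K$ actions, chooses one action, and receives a noisy reward. Optimistic algorithms handle linear rewards [1]. NeuralUCB [2] extends them to nonlinear rewards by using the gradients of a wide neural network as features.

Huang, Tan and Jose [3] replace the classical network by a QNN from the class introduced by Girardi and De Palma [4]. Their algorithm, QNTK-UCB, runs ridge regression with the quantum neural tangent kernel (QNTK) at a random initialization. They bound its regret by $\tilde O(\tilde d_{\rm q}\sqrt T)$, where $\tilde d_{\rm q}$ is an effective dimension. Both papers stress that the depth may grow with the number of qubits, so that direct simulation can take exponential time. This leaves the question that motivates the approach: *can such a network do anything that a classical learner cannot?*

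The same question arises for variational quantum algorithms in general. Cerezo et al. [5] ask whether a landscape without a barren plateau can always be simulated classically, possibly after collecting data from a quantum device. Their evidence is case by case: for each architecture, they identify a small operator space in which the computation takes place. For arbitrary gates there is no evident candidate for this space.

We show that a space of quasi-polynomial dimension always exists and that an algorithm can find it. Our contributions are as follows.

- We prove a hypercontractive inequality for every circuit whose rotation angles are independent, uniform and used once. It yields a classical surrogate of size $p^{O(\log(1/\varepsilon))}$, learnable from non-adaptive measurements. For such circuits, this answers the average-case question of [5] with quasi-polynomial resources. We also prove a matching lower bound on the number of measurements.
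- We construct the surrogate entirely classically for circuits with arbitrary local gates and one rotation on each wire, and for Clifford circuits with Pauli rotations. The first family contains every network of [4].
- We give a classical bandit algorithm with the regret guarantee of QNTK-UCB. We also show that the actions of QNTK-UCB, run with finitely many measurements, can be reproduced classically on every reward function. Neither result needs a condition on width, depth or light cones.

**Related Works:** The closest result on the QNTK is due to Melchor Hernandez, Pastorello and De Palma [6]. They estimate the averaged kernel in polynomial time when all fixed gates, including the data encoding, are Clifford. We allow arbitrary gates, and we also compute the features at the initialization actually drawn.

Angrisani et al. [7] estimate observables of noiseless circuits with $m$ qubits and $L$ layers in time $Lm^{O(\log(1/\varepsilon))}$. They require each layer to be *locally scrambling*, that is, invariant in distribution under single-qubit Clifford gates. They note that this excludes rotations about a single axis, where hard instances can be planted. We obtain a running time of the same form whenever every wire has its own uniform angle. Other guarantees rely on noise [8] or on a small region of parameter space [9].

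Classical surrogates were proposed in [10], and matrix-product descriptions of quantum models appear in [11]. Du, Hsieh and Tao [12] learn landscapes under uniform angles at cost $p^{O(C/\varepsilon^2)}$, where $C$ bounds the mean squared norm of the gradient. This is exponential in general, since $C$ can be of order $p$. They also ask how hard it is to simulate Clifford circuits with rotations on average. Theorem 1 needs no gradient bound, and it gives a quasi-polynomial upper bound for their question under uniform angles. For bandits, [13] approximates quantum kernels in order to reduce their information gain. Provable quantum speed-ups for kernel methods [14] use deep encoding circuits with no random rotations inside them.

## 2 Background Setup and Quantum Neural Networks

### 2.1 Problem Setting: Contextual Bandits

In round $t\in[T]$ the learner sees contexts $\mathbf x_{t,1},\dots,\mathbf x_{t,K}$, selects an arm $a_t$, and observes $y_t=h(\mathbf x_{t,a_t})+\xi_t$. The unknown function $h$ takes values in $[0,1]$. The noise $\xi_t$ is $\nu$-sub-Gaussian given the past and the learner's randomness. The collection $\mathcal X_{1:TK}$ of all contexts is arbitrary, but it is fixed before the learner draws any random numbers. The regret is
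$$R_T=\sum_{t=1}^T\Big[\max_a h(\mathbf x_{t,a})-h(\mathbf x_{t,a_t})\Big].$$

### 2.2 Quantum Neural Networks

Throughout, angles are independent and uniform on $[0,\pi]$. For a function of the angles, $\|\cdot\|_q$ is the $L^q$ norm under this distribution. Running times count arithmetic operations, and diagonalizing a Hermitian matrix has polynomial cost.

**Definition 1.** A *read-once circuit* on $m$ qubits is a unitary
$$U(\boldsymbol\theta)=V_p\,e^{-i\theta_pG_p}\cdots V_1\,e^{-i\theta_1G_1}\,V_0,$$
where the $V_j$ are arbitrary unitaries and the $G_j$ are Hermitian with $G_j^2=I$. For a state $\rho_0$ and an observable $O$ with $\|O\|\le1$, its *landscape* is
$$F(\boldsymbol\theta)=\operatorname{Tr}\big(O\,U(\boldsymbol\theta)\rho_0U(\boldsymbol\theta)^\dagger\big).$$

Put $w_j=e^{2i\theta_j}$, and let $\Pi_j$ project onto the $-1$ eigenspace of $G_j$. Up to a global phase, which we drop, $e^{-i\theta_jG_j}=I-\Pi_j+w_j\Pi_j$. Hence $F$ is a linear combination of the *monomials* $w^s=\prod_jw_j^{s_j}$ with $s\in\{-1,0,1\}^p$.

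**Definition 2.** A read-once circuit is *fully parameterized* if $\rho_0=|0^m\rangle\langle0^m|$ and
$$U=U_J\cdots U_1,\qquad U_j=V_j\prod_{n\in Q_j}e^{-i\theta_{j,n}Z_n},\qquad O=\sum_{z\in\{0,1\}^m}o(z)\,|z\rangle\langle z|.$$
Here $V_j$ is an arbitrary gate on a nonempty set $Q_j$ of at most $\ell=O(1)$ qubits. The function $o$ takes values in $[-1,1]$ and is given as a subroutine.

In this case we may delete the qubits that no gate touches, so that $m\le p$.

A QNN with $L$ layers and $p=Lm$ parameters computes
$$f(\mathbf x;\boldsymbol\theta)=\frac{1}{N(m)}\langle0^m|U^\dagger\mathcal O\,U|0^m\rangle,\qquad U=V_{L+1}(\mathbf x)W_LV_L(\mathbf x)\cdots W_1V_1(\mathbf x).$$
Here $N(m)$ is a normalization, and $\mathcal O=\sum_{n=1}^m\mathcal O_n$, where $\mathcal O_n$ acts on qubit $n$ and has spectrum $\{-1,1\}$. We use the layer structure of [4, Definition 2.2 and Assumption 2.2], which is the framework adopted in [3].

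**Assumption 1.** Each $W_l$ applies to every qubit a rotation $e^{-i\theta G}$ with its own angle, where $G$ has spectrum $\{-1,1\}$. Each $V_l(\mathbf x)$ is a product of arbitrary one- and two-qubit gates on fixed disjoint sets of qubits. The matrices of these gates can be computed from $\mathbf x$ in polynomial time.

### 2.3 Quantum Neural Tangent Kernel Theory

For a random initialization $\boldsymbol\theta_0$ and a normalization $N_K(m)$, the features, the empirical QNTK and the analytic QNTK are
$$\boldsymbol\phi(\mathbf x)=\frac{\nabla_{\boldsymbol\theta}f(\mathbf x;\boldsymbol\theta_0)}{\sqrt{N_K(m)}},\qquad\hat{\mathbf K}(\mathbf x,\mathbf x')=\boldsymbol\phi(\mathbf x)^\top\boldsymbol\phi(\mathbf x'),\qquad\mathbf K=\mathbb E\,\hat{\mathbf K}.$$
Let $F_{\mathbf x}$ be the landscape of the network with observable $\mathcal O/m$. Then $\boldsymbol\phi(\mathbf x)=\Lambda_0\nabla F_{\mathbf x}(\boldsymbol\theta_0)$, where $\Lambda_0=m/(N(m)\sqrt{N_K(m)})$. Put $\Lambda=\max\{1,\Lambda_0\}$. In the regime of [3], both normalizations are bounded below, so $\Lambda=O(m)$.

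For $\lambda\ge1$, let $\hat\gamma=\log\det(\mathbf I+\hat{\mathbf K}/\lambda)$, with $\hat{\mathbf K}$ evaluated on $\mathcal X_{1:TK}$. Define the realizability event
$$\mathsf R_S=\big\{\exists\,\mathbf v:\ \|\mathbf v\|_2\le S\ \text{ and }\ h(\mathbf x)=\boldsymbol\phi(\mathbf x)^\top\mathbf v\ \text{ for all }\mathbf x\in\mathcal X_{1:TK}\big\}.$$
The width conditions in [3] serve to ensure that, with high probability,
$$\mathsf R_S\text{ holds}\qquad\text{and}\qquad\hat\gamma\le\tilde d_{\rm q}\log(1+TK/\lambda)+1.\tag{1}$$

## 3 Classical Surrogate-Based UCB Algorithm

### 3.1 Algorithm Description

**Definition 3.** A *surrogate of rank $D$* is a function $\hat F(\boldsymbol\theta)=\operatorname{Re}\,[M_1(\theta_1)\cdots M_p(\theta_p)]$. Each matrix $M_j$ has dimensions at most $D$ and entries in $\operatorname{span}\{1,w_j,\bar w_j\}$. The first is a row and the last is a column.

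Values and gradients of surrogates, and $L^2$ inner products between them or their derivatives, can be computed in time $\operatorname{poly}(p,D)$.

To build a surrogate, write the circuit as $U_J\cdots U_1$, where each block has at most $\ell$ angles. For a fully parameterized circuit, use the blocks of Definition 2. Otherwise, take one angle per block and absorb $V_0$ into $\rho_0$. Let $\rho_j$ be the state after block $j$, and put
$$\sigma_j=\mathbb E\rho_j,\qquad O_j=U_{j+1}^\dagger\cdots U_J^\dagger\,O\,U_J\cdots U_{j+1}.$$
For a complex function $c$ of the angles in blocks $j+1,\dots,J$, define
$$O_j[c]=\mathbb E[\bar c\,O_j],\qquad F_j[c]=\operatorname{Tr}(\rho_jO_j[c]).$$
Thus $F_j[c]$ is the coefficient of $c$ in $F$, viewed as a function of the earlier angles. For a state $\sigma$, we use the semi-inner product
$$\langle A,A'\rangle_\sigma=\tfrac12\operatorname{Tr}\big(\sigma(A^\dagger A'+A'A^\dagger)\big),\qquad\|A\|_\sigma^2=\langle A,A\rangle_\sigma .$$

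The algorithm sweeps backward and keeps the functions $c$ that have a large *score*. There are two scores, both Hermitian quadratic forms in $c$:
$$q_j(c)=\|F_j[c]\|_2^2\quad\text{(query score)},\qquad q_j(c)=\|O_j[c]\|_{\pi_j}^2\quad\text{(path score)}.$$
Here $\pi_j$ is the diagonal part of $\sigma_j$. The path score is used only for fully parameterized circuits. Its matrix has a known block structure (Lemma A.4), and we estimate and diagonalize it block by block.

---

**Algorithm 1: Surrogate construction**

1. **Input:** accuracy $\varepsilon$ and failure probability $\delta$. Set $\eta=\varepsilon^2/4$, $k=2\lceil\log_{13/12}(2p)\rceil+2$, $\tau=\eta^{k+1}/(6p)$ and $\mathcal C_J=\{1\}$.
2. **For** $j=J-1,\dots,0$:
   - Form the orthonormal family $\mathcal E_j$ of all products $w^sc$, where $c\in\mathcal C_{j+1}$ and $w^s$ is a monomial in the angles of block $j+1$.
   - Compute a Hermitian estimate of the matrix of $q_j$ on $\mathcal E_j$, with error at most $\tau$ in operator norm (Appendix A.4).
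   - Diagonalize the estimate. Let $\mathcal C_j$ contain the orthonormal eigenfunctions with eigenvalue above $2\tau$, and let $\mathcal D_j$ contain the others. Abort if $|\mathcal C_j|>1/\tau$.
3. Compute estimates $\hat a_c$ of $\mathbb E[\bar cF]$ for $c\in\mathcal C_0$, with total squared error at most $\varepsilon^2/2$.
4. **Return** $\hat F=\operatorname{Re}\sum_{c\in\mathcal C_0}\hat a_c\,c$.

---

**Algorithm 2: Surrogate-UCB**

1. **Input:** $\lambda,\nu,S,\delta,T$. Set $\zeta=(1+S)^{-1}T^{-3/2}$ and $\varepsilon=\zeta\sqrt\delta/(\Lambda\sqrt{8pTK})$. Draw $\boldsymbol\theta_0$. Set $\mathbf Z_0=\lambda\mathbf I$ and $\mathbf b_0=\mathbf 0$.
2. **For** $t=1,\dots,T$:
   - For each new context $\mathbf x$, run Algorithm 1 on $F_{\mathbf x}$ with the path score, accuracy $\varepsilon$ and failure probability $\delta/(2TK)$ (see Lemma B.1). Set $\tilde{\boldsymbol\phi}(\mathbf x)=\Lambda_0\nabla\hat F_{\mathbf x}(\boldsymbol\theta_0)$.
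   - Set $\beta_{t-1}=\nu\sqrt{\log\det(\mathbf Z_{t-1}/\lambda)+2\log(1/\delta)}+\sqrt\lambda S+1$.
   - Play an arm $a_t$ maximizing $\tilde{\boldsymbol\phi}(\mathbf x_{t,a})^\top\mathbf Z_{t-1}^{-1}\mathbf b_{t-1}+\beta_{t-1}\|\tilde{\boldsymbol\phi}(\mathbf x_{t,a})\|_{\mathbf Z_{t-1}^{-1}}$, and observe $y_t$.
   - With $\tilde{\boldsymbol\phi}_t=\tilde{\boldsymbol\phi}(\mathbf x_{t,a_t})$, set $\mathbf Z_t=\mathbf Z_{t-1}+\tilde{\boldsymbol\phi}_t\tilde{\boldsymbol\phi}_t^\top$ and $\mathbf b_t=\mathbf b_{t-1}+y_t\tilde{\boldsymbol\phi}_t$.

---

**Comparison with Existing Algorithms.**

- The methods of [7] and [12] discard terms of high Pauli weight or high Fourier degree. This fails in our setting. If a fully parameterized circuit prepares a GHZ state with CNOT gates and then undoes the preparation, its landscape can be $\cos(2\sum_{j\in I}\theta_j)$ with $|I|\ge m$. All of the signal has high weight and high degree, although the rank is one.
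- The sweep is a sampled form of the tensor-train SVD [15], in the spirit of the Kushilevitz–Mansour algorithm [16]. What is new is that it provably succeeds on every read-once circuit, and that the path score can be estimated classically at any depth.

### 3.2 Approximation and Regret Analysis

**Main Results**

**Theorem 1.** Let $p\ge2$ and $\varepsilon,\delta\in(0,1/2]$. There is a number $D=p^{O(\log(1/\varepsilon))}$ such that, for every read-once circuit with $p$ angles, Algorithm 1 returns with probability at least $1-\delta$ a surrogate of rank at most $D$ with
$$\|F-\hat F\|_2\le\varepsilon .$$
It can be implemented with the following resources.

(a) For an **arbitrary** circuit, state and observable, it uses $D\log(1/\delta)$ single measurements of $O$, at angles chosen in advance, and $D\log(1/\delta)$ classical time.

(b) Suppose the $V_j$ are **Clifford** unitaries, the $G_j$ and $O$ are Pauli strings, and $\rho_0$ is a known product state. Then it is entirely classical and takes time $\operatorname{poly}(m)\,D\log(1/\delta)$.

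(c) For a **fully parameterized** circuit, it is entirely classical and takes time $D\log(1/\delta)$, counting each call to $o$ as one step.

For constant $\varepsilon$, these costs are polynomial.

To state the consequences for bandits, call an algorithm a *frozen-network learner with $M$ shots* if it draws $\boldsymbol\theta_0$ and is classical except for at most $M$ measurements. Each measurement is of $\mathcal O$ or of one $\mathcal O_n$. It is made on the output state of the network, for an observed context and a parameter in $\{\boldsymbol\theta_0\}\cup\{\boldsymbol\theta_0\pm\frac\pi4\mathbf e_i:i\in[p]\}$. QNTK-UCB with gradients estimated by the parameter-shift rule is such a learner.

**Theorem 2.** Let a QNN satisfy Assumption 1, with $p\ge2$ and any width, depth and connectivity. Let $\varepsilon,\delta\in(0,1/2]$ and $\lambda\geq1$.

(i) Algorithm 2 is classical and takes time $p^{O(\log(pTK\Lambda(1+S)/\delta))}$. With probability at least $\mathbb P(\mathsf R_S)-2\delta$,
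$$R_T\le3\sqrt{T(\hat\gamma+1)}\,\Big(\nu\sqrt{\hat\gamma+1+2\log(1/\delta)}+\sqrt\lambda S+1\Big)+2 .$$

(ii) Every frozen-network learner with $M$ shots can be simulated classically with additional time $p^{O(\log(pTKM/\delta))}$. On every bandit instance, the two laws of the sequence of actions and rewards are within total variation distance $\delta$. In particular, the expected regrets differ by at most $\delta T$.

(iii) For all $\mathbf x,\mathbf x'$, the analytic kernel $\mathbf K(\mathbf x,\mathbf x')$ can be estimated to within $\varepsilon$, with probability $1-\delta$, in classical time $p^{O(\log(p\Lambda/\varepsilon))}\log(1/\delta)$.

Under (1), part (i) gives the bound $\tilde O(\tilde d_{\rm q}\sqrt T)$ of [3]. When the other parameters are polynomial in $m$, all three running times are $m^{O(\log m)}$.

**Proof Sketch.** Theorem 1 is proved in Appendix A in four steps. Theorem 2 is deduced from it in Appendix B.

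1. **Hypercontractivity.** Let $\rho(\boldsymbol\theta)$ be the output state of a read-once circuit, with mean $\sigma$. For every Hermitian $A$, we prove
$$\big\|\operatorname{Tr}(\rho(\boldsymbol\theta)A)\big\|_{13/6}\le\big\|\sigma^{1/4}A\,\sigma^{1/4}\big\|_{\rm F}.\tag{2}$$
The exponent exceeds $2$ by an amount that does not depend on the dimension, the depth or the gates.
2. **Few visible directions.** Inequality (2) forces the map $A\mapsto\operatorname{Tr}(\rho(\boldsymbol\theta)A)$ to have at most $\eta^{-O(\log p)}$ squared singular values above $\eta$.
3. **Truncation.** The sum of $\|O_j[c]\|_{\sigma_j}^2$ over the kept and discarded functions is conserved along the sweep. So few functions are kept. By step 2, the discarded ones contribute little to $F$.
4. **Estimation.** For a fully parameterized circuit, a single classical random path estimates any entry of $O_j[c]$. Bessel's inequality bounds the variance by $1$ at every depth.

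**Corollary 3.** Consider read-once circuits with $p=\operatorname{poly}(m)$ and no barren plateau, meaning that $\operatorname{Var}F\ge1/\operatorname{poly}(m)$. For every constant $C>0$, a surrogate with $\|F-\hat F\|_2^2\le m^{-C}\operatorname{Var}F$ can be found with high probability from $m^{O(\log m)}$ non-adaptive measurements, in time $m^{O(\log m)}$. In cases (b) and (c), no measurements are needed.

*Proof.* Apply Theorem 1 with $\varepsilon=1/\operatorname{poly}(m)$. ∎

### 3.3 Discussion and comparison with quantum methods

**Optimality.** The exponent in Theorem 1(a) and (c) has the right order. The proof is in Appendix C.

**Proposition 4.** There is a constant $c_0>0$ such that the following holds for even $p$ and $e^{-c_0\sqrt p}\le\varepsilon\le c_0$. Suppose an algorithm learns about the observable only through measurements of $O$ and calls to $o$. Suppose that, for every fully parameterized circuit with $p$ angles, it outputs with probability at least $1/2$ a function within $\varepsilon$ of $F$ in $L^2$. Then it makes $p^{\Omega(\log(1/\varepsilon))}$ measurements and calls in total, in the worst case.

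This bound concerns surrogates for general observables. It does not exclude a polynomial-time version of Theorem 2.

**Where a quantum advantage can remain.** Some restriction on the fixed gates is needed for a fully classical algorithm. If $V_1(\mathbf x)$ may be any polynomial-size circuit, it can write the answer to a BQP problem on one qubit, and the features can reveal that answer. The speed-up in [14] likewise comes from a deep encoding. In that case only Theorem 1(a) applies, to each context separately.

Our guarantees are averages over uniform angles, each used once. They do not cover shared parameters, small-angle initializations, contexts chosen as a function of $\boldsymbol\theta_0$, or the points reached by training outside the kernel regime. The constant in the exponent is also large. The results exclude exponential speed-ups, but they do not provide a practical simulator.

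## 4 Conclusion

Uniformly random angles give every read-once circuit a classical surrogate of quasi-polynomial size. With one rotation on each wire, a classical computer can find it. The networks underlying QNTK-UCB therefore offer at most a quasi-polynomial saving in time, and no gain in regret over classical learners that are allowed this time. It remains open whether the time can be made polynomial for local observables. An exponential advantage for quantum neural bandits must come from outside this model, for example from deep unrandomized encodings, correlated parameters or quantum data.

## Appendix A: Proof of Theorem 1

### A.1 Hypercontractivity

Let $r=13/12$. For $\rho\succeq0$ and Hermitian $A$, put
$$\Phi(\rho,A)=\|\rho^{1/4}A\rho^{1/4}\|_{\rm F}^2=\operatorname{Tr}(A\rho^{1/2}A\rho^{1/2}).$$

We use the measure $d\alpha(t)=dt/\cosh(\pi t)$ on $\mathbb R$, familiar from interpolation proofs of trace inequalities [18]. Let $u$ be entire, with polynomial growth on the strip $|\operatorname{Re}z|\le1/2$. The residue theorem applied to $\pi u(z)/\sin(\pi z)$ gives
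$$u(0)=\frac12\int\big[u(\tfrac12+it)+u(-\tfrac12+it)\big]\,d\alpha(t).\tag{A1}$$
Taking $u=1$ and $u=z^2$ shows that $\int d\alpha=1$ and $\int t^2d\alpha=1/4$.

With exponent $1$ in place of $r$, the next lemma follows from the concavity theorem of Wigner and Yanase [17]. The gain in the exponent is what we need.

**Lemma A.1.** Let $\Pi$ be an orthogonal projection, and let $W=I-\Pi+w\Pi$ with $w$ uniform on the unit circle. Let $\rho\succeq0$ and $\sigma=\mathbb E\,W\rho W^\dagger$. Then, for every Hermitian $A$,
$$\mathbb E\,\Phi(W\rho W^\dagger,A)^r\le\Phi(\sigma,A)^r .$$

*Proof.* By continuity and homogeneity, assume $\rho\succ0$ and $\Phi(\sigma,A)=1$. Write
$$H(w)=\Phi(W\rho W^\dagger,A)\ge0,\qquad\Delta=1-\mathbb EH\le1 .$$
We will show that $\mathbb E(H-1)^2\le13\Delta$.

*Step 1: the harmonics of $H$.* Split $A=A_0+A_1$ and $W\rho^{1/2}W^\dagger=B_0+B_1$ into block-diagonal and off-diagonal parts with respect to $\Pi$. Then $B_0$ does not depend on $w$, and $B_1=wB_++\bar wB_+^\dagger$ with $B_+=\Pi\rho^{1/2}(I-\Pi)$. The square $B_1^2=B_+B_+^\dagger+B_+^\dagger B_+$ does not depend on $w$ either. Hence $\sigma=B_0^2+B_1^2$.

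A product with an odd number of off-diagonal factors has trace zero. Therefore
$$H=P_{00}+P_{01}+P_{10}+P_{11}+4\operatorname{Re}\operatorname{Tr}(A_0B_0A_1B_1),\qquad P_{ab}=\operatorname{Tr}(A_aB_bA_aB_b).\tag{A2}$$
The terms $P_{00}$ and $P_{10}$ are constant in $w$. So is $P_{01}$, because $W$ commutes with $A_0$. Since $B_+A_1B_+^\dagger=0$, the term $P_{11}$ is a combination of $w^2$ and $\bar w^2$. The last term is a combination of $w$ and $\bar w$. In particular,
$$\mathbb EH=P_{00}+P_{01}+P_{10}.$$

*Step 2: $\Delta$ is a sum of squares.* Fix $w$. Define
$$A_a(z)=\sigma^{z/2}A_a\sigma^{-z/2},\qquad C_{ab}(t)=A_a(\tfrac12+it)\,B_b .$$
Then $C_{ab}(t)^\dagger=B_bA_a(-\frac12+it)$. Write $C_{ab}=X_{ab}+iY_{ab}$ with $X_{ab}$ and $Y_{ab}$ Hermitian. Since $B_0^2+B_1^2=\sigma$ and $\sigma$ is block-diagonal, for every $t$ we have
$$\sum_{a,b}\|C_{ab}(t)\|_{\rm F}^2=\sum_a\|A_a(\tfrac12+it)\,\sigma^{1/2}\|_{\rm F}^2=\sum_a\|\sigma^{1/4}A_a\sigma^{1/4}\|_{\rm F}^2=1.\tag{A3}$$
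Apply (A1) to $z\mapsto\operatorname{Tr}(A_a(z)B_bA_a(z)B_b)$. This gives
$$P_{ab}=\int\operatorname{Re}\operatorname{Tr}(C_{ab}^2)\,d\alpha=\int\big(\|C_{ab}\|_{\rm F}^2-2\|Y_{ab}\|_{\rm F}^2\big)\,d\alpha .$$
Combining this with (A3) and Step 1, for every $w$,
$$\Delta=\int\Big(\|C_{11}\|_{\rm F}^2+2\|Y_{00}\|_{\rm F}^2+2\|Y_{01}\|_{\rm F}^2+2\|Y_{10}\|_{\rm F}^2\Big)\,d\alpha.\tag{A4}$$
Thus $\Delta\ge0$ and $|P_{11}|\le\int\|C_{11}\|_{\rm F}^2\,d\alpha\le\Delta$.

*Step 3: the first harmonic.* Let $u(z)=\operatorname{Tr}(A_0(z)B_0A_1(z)B_1)$. Its boundary values are
$$u(\tfrac12+it)=\operatorname{Tr}(C_{00}C_{11}),\qquad u(-\tfrac12+it)=\operatorname{Tr}(C_{01}^\dagger C_{10}^\dagger).$$
By Cauchy–Schwarz and (A3),
$$|u(\tfrac12+it)|\le\|C_{11}\|_{\rm F},$$
$$|\operatorname{Im}u(-\tfrac12+it)|=|\operatorname{Tr}(X_{01}Y_{10}+Y_{01}X_{10})|\le\big(\|Y_{01}\|_{\rm F}^2+\|Y_{10}\|_{\rm F}^2\big)^{1/2}.$$
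The real part on the left boundary is not controlled by (A4). To remove it, we apply (A1) to $(1+2z)u(z)$, since the factor $1+2z$ is purely imaginary there:
$$\operatorname{Re}u(0)=\int\Big[\operatorname{Re}\big((1+it)\,u(\tfrac12+it)\big)-t\,\operatorname{Im}u(-\tfrac12+it)\Big]\,d\alpha .$$
Cauchy–Schwarz, first in $t$ and then for the two terms, together with (A4), gives
$$|\operatorname{Re}u(0)|\le\sqrt{\frac54\int\|C_{11}\|_{\rm F}^2\,d\alpha}+\sqrt{\frac18\int2\big(\|Y_{01}\|_{\rm F}^2+\|Y_{10}\|_{\rm F}^2\big)\,d\alpha}\le\sqrt{\frac{11}8\Delta}.$$
So the last term of (A2) has modulus at most $\sqrt{22\Delta}$ for every $w$.

*Step 4: conclusion.* Distinct harmonics are orthogonal, and the mean square of a real sinusoid is half its squared maximum. Hence
$$\mathbb E(H-1)^2\le\Delta^2+\tfrac12\Delta^2+11\Delta\le13\Delta .$$
By concavity, $H^{r-1}\le1+(r-1)(H-1)$. Multiplying by $H$ gives
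$$H^r\le1+r(H-1)+(r-1)(H-1)^2 .$$
Therefore $\mathbb EH^r\le1-r\Delta+13(r-1)\Delta=1$. ∎

**Lemma A.2.** Inequality (2) holds for every read-once circuit, initial state and Hermitian $A$.

*Proof.* We prove $\mathbb E|\operatorname{Tr}(\rho A)|^{2r}\le\Phi(\mathbb E\rho,A)^r$ by induction along the circuit. For a deterministic state, Cauchy–Schwarz gives
$$|\operatorname{Tr}(\rho A)|^2=\big|\operatorname{Tr}(\rho^{1/2}\cdot\rho^{1/4}A\rho^{1/4})\big|^2\le\Phi(\rho,A).$$
Appending a fixed unitary $V$ preserves the claim, because $\Phi(\sigma,V^\dagger AV)=\Phi(V\sigma V^\dagger,A)$.

Now append a rotation $W$ with a fresh angle, and let $\sigma=\mathbb E\rho$. Apply the induction hypothesis to $W^\dagger AW$ for each fixed $w$, and then apply Lemma A.1:
$$\mathbb E|\operatorname{Tr}(W\rho W^\dagger A)|^{2r}\le\mathbb E_w\,\Phi(W\sigma W^\dagger,A)^r\le\Phi(\mathbb E_wW\sigma W^\dagger,A)^r.\qquad∎$$

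### A.2 Spectral bound

Recall $\eta$ and $k$ from Algorithm 1.

**Lemma A.3.** Let $\rho$ be the output state of a read-once circuit with at most $2p$ angles, and let $\sigma=\mathbb E\rho$.

1. Every operator $A$ satisfies $\|\operatorname{Tr}(\rho A)\|_2\le\|A\|_\sigma$.
2. Let $A_1,\dots,A_n$ be operators, and suppose the Gram matrix of the functions $g_i=\operatorname{Tr}(\rho A_i)$ has operator norm at most $\tau'$. Then
$$\sum_i\|g_i\|_2^2\le\eta\sum_i\|A_i\|_\sigma^2+2\tau'\eta^{-k}.$$

*Proof.* For $X\succeq0$, the average of $WXW^\dagger$ over the two points $\pm w$ equals its average over the circle. So $WXW^\dagger\preceq2\,\mathbb E\,WXW^\dagger$. By induction along the circuit,
$$\rho(\boldsymbol\theta)\preceq2^{2p}\sigma\qquad\text{for all }\boldsymbol\theta.\tag{A5}$$
In particular, every $\rho(\boldsymbol\theta)$ is supported on the support of $\sigma$. We take inverses on that support.

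Define a map from operators, with the Frobenius norm, to $L^2$ by
$$\mathcal BX=\operatorname{Tr}(\sigma^{-1/4}\rho\,\sigma^{-1/4}X).$$
For Hermitian $X$, the function $\mathcal BX$ is real, and Lemma A.2 gives $\|\mathcal BX\|_{2r}\le\|X\|_{\rm F}$. Splitting a general $X$ into Hermitian and anti-Hermitian parts gives $\|\mathcal BX\|_2\le\|X\|_{\rm F}$. Moreover,
$$\operatorname{Tr}(\rho A)=\mathcal B(\sigma^{1/4}A\sigma^{1/4}),\qquad\|\sigma^{1/4}A\sigma^{1/4}\|_{\rm F}\le\|A\|_\sigma.\tag{A6}$$
The inequality is $\sqrt{xy}\le(x+y)/2$, applied entrywise in an eigenbasis of $\sigma$. This proves part 1.

The positive semidefinite operator $\mathsf P=\mathcal B\mathcal B^*$ on $L^2$ has kernel
$$\mathsf P(\boldsymbol\theta,\boldsymbol\theta')=\operatorname{Tr}\big(\rho(\boldsymbol\theta)\,\sigma^{-1/2}\rho(\boldsymbol\theta')\,\sigma^{-1/2}\big).$$
This kernel is nonnegative, has mean $1$ in $\boldsymbol\theta'$, and is at most $2^{2p}$ by (A5). So $\mathsf P$ is a Markov operator. For real $g$, the operator $\mathcal B^*g$ is Hermitian, and hence $\|\mathsf Pg\|_{2r}\le\|g\|_2$.

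We now iterate, as is standard for Markov chains [19]. For $s\ge1$, Jensen's inequality gives $|\mathsf Pg|^s\le\mathsf P(|g|^s)$. It follows that $\|\mathsf Pg\|_{2rs}\le\|g\|_{2s}$. With $t=\lceil\log_r(2p)\rceil$, we obtain $\|\mathsf P^tg\|_{4p}\le\|g\|_2$. Then, pointwise,
$$|\mathsf P^{t+1}g|^{4p}\le\mathsf P(|\mathsf P^tg|^{4p})\le2^{2p}\|g\|_2^{4p}.$$
So each row of the kernel of $\mathsf P^{t+1}$ has squared $L^2$ norm at most $2$. Since $k=2t+2$, this gives
$$\operatorname{Tr}\mathsf P^k\le2 .$$

Let $\mathsf Q$ project onto the eigenspaces of $\mathsf P$ with eigenvalue above $\eta$. Its rank is at most $2\eta^{-k}$. The operator $\sum_i|g_i\rangle\langle g_i|$ has the same norm as the Gram matrix, so
$$\sum_i\|\mathsf Qg_i\|_2^2\le2\tau'\eta^{-k}.$$
Also $\|(I-\mathsf Q)\mathcal B\|^2\le\eta$, so (A6) gives $\|(I-\mathsf Q)g_i\|_2^2\le\eta\|A_i\|_\sigma^2$. Adding these bounds proves part 2. ∎

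### A.3 Truncation error

We first describe the block structure of the path score. An operator $A$ has *charge* $\omega\in\{-1,0,1\}^m$ if $\langle z'|A|z\rangle=0$ whenever $z-z'\ne\omega$.

Give the function $1\in\mathcal C_J$ the label $\omega(1)=0$. Give $w^sc\in\mathcal E_j$ the label that equals $s$ on $Q_{j+1}$ and equals $\omega(c)$ elsewhere. The algorithm diagonalizes separately within each label, and each eigenfunction inherits the label of its block.

**Lemma A.4.** For a fully parameterized circuit and $c\in\mathcal E_j\cup\mathcal C_j\cup\mathcal D_j$, the operator $O_j[c]$ has charge $\omega(c)$. The matrix of the path score vanishes between different labels, and $\|O_j[c]\|_{\pi_j}=\|O_j[c]\|_{\sigma_j}$.

*Proof.* The observable $O$ has charge $0$. For any $A$, with $Q=Q_{j+1}$,
$$\langle z'|U_{j+1}^\dagger AU_{j+1}|z\rangle=w^{(z-z')|_Q}\,\langle z'|V_{j+1}^\dagger AV_{j+1}|z\rangle .$$
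The operator $O_j[w^sc]$ is the coefficient of $w^s$ when $A=O_{j+1}[c]$. So its nonzero entries have $z-z'=s$ on $Q$. Since $V_{j+1}$ acts only on $Q$, they have $z-z'=\omega(c)$ outside $Q$. Linear combinations within a label preserve the charge, which proves the first claim by induction.

If $A$ and $A'$ have different charges, then $A^\dagger A'$ and $A'A^\dagger$ have zero diagonal. If $A$ has a definite charge, then $A^\dagger A$ and $AA^\dagger$ are diagonal. These facts give the other two claims. ∎

**Lemma A.5.** Suppose all estimates in Algorithm 1 have the stated accuracy. Then, with either score, the algorithm does not abort and $\|F-\hat F\|_2\le\varepsilon$.

*Proof.* Put $\mu_j(c)=\|O_j[c]\|_{\sigma_j}^2$, and write $\mu_j(\mathcal C)$ for the sum over a family $\mathcal C$. Fix $c\in\mathcal C_{j+1}$ and let $A=O_{j+1}[c]$. The operators $O_j[w^sc]$ are the Fourier coefficients of $U_{j+1}^\dagger AU_{j+1}$. By Parseval's identity, and because $\|A\|_\sigma^2$ is linear in $\sigma$,
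$$\sum_s\mu_j(w^sc)=\mathbb E\,\|U_{j+1}^\dagger AU_{j+1}\|_{\sigma_j}^2=\|A\|_{\sigma_{j+1}}^2=\mu_{j+1}(c).$$
The families $\mathcal E_j$ and $\mathcal C_j\cup\mathcal D_j$ are orthonormal bases of the same space. Hence $\mu_j(\mathcal C_j)+\mu_j(\mathcal D_j)=\mu_{j+1}(\mathcal C_{j+1})$. Since $\mu_J(1)\le1$,
$$\mu_j(\mathcal C_j)\le1,\qquad\sum_j\mu_j(\mathcal D_j)\le1.\tag{A7}$$
Each $c\in\mathcal C_j$ has $\tau<q_j(c)\le\mu_j(c)$, by Lemma A.3(1) for the query score and by Lemma A.4 for the path score. So $|\mathcal C_j|\le1/\tau$.

On the span of $\mathcal D_j$ we have $q_j(c)\le3\tau\|c\|_2^2$. We claim that
$$\sum_{c\in\mathcal D_j}\|F_j[c]\|_2^2\le\eta\,\mu_j(\mathcal D_j)+6\tau\eta^{-k}.\tag{A8}$$
For the query score, this is Lemma A.3(2) applied to $\rho_j$.

For the path score, let $\tilde\rho_j$ be $\rho_j$ followed by a fresh $Z$ rotation on every qubit. This is the output of a read-once circuit with at most $2p$ angles, and its mean is $\pi_j$. By Lemma A.3(1), applied to linear combinations, the functions $\operatorname{Tr}(\tilde\rho_jO_j[c])$ with $c\in\mathcal D_j$ have a Gram matrix of norm at most $3\tau$. Each $O_j[c]$ has a definite charge, so the fresh rotations only multiply $F_j[c]$ by a phase. Lemma A.3(2) for $\tilde\rho_j$, together with Lemma A.4, now gives (A8).

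Parseval's identity also gives $\sum_s\|F_j[w^sc]\|_2^2=\|F_{j+1}[c]\|_2^2$. We have $F_J[1]=F$ and $F_0[c]=\mathbb E[\bar cF]$. Telescoping as before, and using (A7), (A8) and $J\le p$,
$$\|F\|_2^2-\sum_{c\in\mathcal C_0}|\mathbb E[\bar cF]|^2=\sum_{j=0}^{J-1}\sum_{c\in\mathcal D_j}\|F_j[c]\|_2^2\le\eta+6p\tau\eta^{-k}=\frac{\varepsilon^2}2 .$$
The left side is the squared distance from $F$ to the span of $\mathcal C_0$. Estimating the coefficients adds at most $\varepsilon^2/2$. Taking the real part cannot increase the error. ∎

### A.4 Estimating the scores

Call a number *accessible* if we can sample a random variable that has this number as its mean and has second moment at most $1$. A sample may cost $\operatorname{poly}(p,1/\tau)$ time. It may also use two measurements in case (a), and an extra factor $\operatorname{poly}(m)$ in time in case (b).

**Lemma A.6.** In cases (a) and (b), the entries of the query score and the coefficients $\mathbb E[\bar cF]$ are accessible.

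*Proof.* Let $\vartheta$ denote the angles in blocks $1,\dots,j$. Let $\vartheta'$ and $\vartheta''$ be independent copies of the remaining angles. For $c,c'\in\mathcal E_j$,
$$\mathbb E\big[\overline{F_j[c]}\,F_j[c']\big]=\mathbb E\big[c(\vartheta')\,F(\vartheta,\vartheta')\,\overline{c'(\vartheta'')}\,F(\vartheta,\vartheta'')\big].$$
Every variable $w_i$ occurs with exponents in $[-2,2]$, both in this integrand and in $|c|^2$. So these expectations are unchanged if each angle is instead uniform on $\{0,\frac\pi4,\frac\pi2,\frac{3\pi}4\}$. The same discretization is used in [6].

Sample the angles from this grid, independently of all earlier outcomes. In case (a), replace each value of $F$ by an independent measurement outcome, which lies in $[-1,1]$. In case (b), the circuit is Clifford at every grid point. Then $U^\dagger OU$ is an efficiently computable signed Pauli string, and $F$ can be evaluated exactly. In both cases the second moment is at most $\|c\|_2^2\|c'\|_2^2=1$. The coefficient $\mathbb E[\bar cF]$ is treated in the same way. ∎

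Case (c) uses an importance-sampling estimator of the kind in [20]. The point is that its variance does not grow with the depth.

**Lemma A.7.** In case (c), the entry $\langle z'|O_j[c]|z\rangle$ is accessible for all $z,z'\in\{0,1\}^m$ and $c\in\mathcal E_j\cup\mathcal C_j$.

*Proof.* A *path* from $z$ is a sequence $\mathbf z=(z_j,\dots,z_J)$ of bit strings with $z_j=z$, in which $z_i$ and $z_{i-1}$ agree outside $Q_i$. Its amplitude and frequency are
$$a(\mathbf z)=\prod_{i>j}\langle z_i|V_i|z_{i-1}\rangle,\qquad\kappa(\mathbf z)=\big(z_{i-1}|_{Q_i}\big)_{i>j}.$$
The numbers $|a(\mathbf z)|^2$ form the law of a Markov chain that is easy to sample. Reading backward shows that a path is determined by its endpoint $z_J$ and its frequency. We have
$$\psi_z(y):=\langle y|U_J\cdots U_{j+1}|z\rangle=\sum_{\mathbf z:\,z_J=y}a(\mathbf z)\,w^{\kappa(\mathbf z)}.\tag{A9}$$

*Mean and second moment.* Let $g(\mathbf z)$ be the Fourier coefficient of the function $c\,\psi_{z'}(z_J)$ at frequency $\kappa(\mathbf z)$. By (A9),
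$$\langle z'|O_j[c]|z\rangle=\sum_yo(y)\,\mathbb E\big[\overline{c\,\psi_{z'}(y)}\;\psi_z(y)\big]=\sum_{\mathbf z}a(\mathbf z)\,o(z_J)\,\overline{g(\mathbf z)}.$$
Sample $\mathbf z$ with probability $|a(\mathbf z)|^2$, and output $o(z_J)\,\overline{g(\mathbf z)/a(\mathbf z)}$. This has the required mean. Paths with the same endpoint have distinct frequencies. So Bessel's inequality, applied for each endpoint, bounds the second moment by
$$\sum_{\mathbf z}|g(\mathbf z)|^2\le\sum_y\mathbb E\big[|c|^2\,|\psi_{z'}(y)|^2\big]=\|c\|_2^2=1 .$$

*Running time.* Fix the sampled path. For $i\ge j$, a function $c'\in\mathcal E_i\cup\mathcal C_i$ and $v\in\{0,1\}^m$, consider the function $c'\,\langle z_J|U_J\cdots U_{i+1}|v\rangle$. Let $g_i(c',v)$ be its Fourier coefficient at the frequency of the path $(z_i,\dots,z_J)$. Then $g(\mathbf z)=g_j(c,z')$ and $g_J(1,v)=\mathbf 1\{v=z_J\}$. For $c'\in\mathcal C_{i+1}$ and $Q=Q_{i+1}$,
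$$g_i(w^sc',v)=\mathbf 1\{s+v|_Q=z_i|_Q\}\sum_{v'}\langle v'|V_{i+1}|v\rangle\,g_{i+1}(c',v').$$
The values on $\mathcal C_i$ follow by linearity in the first argument.

By backward induction, $g_i(c',v)=0$ unless $v=z_i-\omega(c')$. On $Q$, the indicator enforces this. Outside $Q$, it follows from the induction hypothesis, because $v=v'$ and $z_i=z_{i+1}$ there. The recursion therefore stores one number for each function $c'$, and it takes time $\operatorname{poly}(p,1/\tau)$. ∎

**Lemma A.8.** In case (c), the entries of the path score and the coefficients $\mathbb E[\bar cF]$ are accessible.

*Proof.* The coefficient equals $\langle0^m|O_0[c]|0^m\rangle$, so Lemma A.7 applies.

Next, apply (A9) and Parseval's identity to the first $j$ blocks. This shows that $\pi_j$ is the law of the Markov chain after $j$ steps from $0^m$, so we can sample from it. If $A=O_j[c]$ and $A'=O_j[c']$ have the same charge $\omega$, then
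$$\langle A,A'\rangle_{\pi_j}=\frac12\,\mathbb E_{z\sim\pi_j}\Big[\overline{A_{z-\omega,\,z}}\;A'_{z-\omega,\,z}+\overline{A_{z,\,z+\omega}}\;A'_{z,\,z+\omega}\Big],$$
where entries with an index outside $\{0,1\}^m$ are zero. Sample $z$ and choose one of the two terms with a fair coin. Then multiply independent estimates of its two factors from Lemma A.7. The product has the required mean and second moment at most $1$. ∎

### A.5 Proof of Theorem 1

Use the query score in cases (a) and (b), and the path score in case (c). Each $\mathcal E_j$ has at most $3^\ell/\tau$ elements. It therefore suffices to estimate every matrix entry and every coefficient to within $\tau^2/3^\ell$. There are $\operatorname{poly}(p,1/\tau)$ such numbers, and all are accessible by Lemmas A.6 and A.8.

Estimate their real and imaginary parts by the median of means, with $\operatorname{poly}(p,1/\tau)\log(1/\delta)$ fresh samples each. By a union bound, all estimates are accurate with probability at least $1-\delta$. Lemma A.5 then gives $\|F-\hat F\|_2\le\varepsilon$.

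The vector of functions in $\mathcal C_j$ is a matrix, depending only on block $j+1$, times the vector of functions in $\mathcal C_{j+1}$. So $\hat F$ is a surrogate of rank at most $3^\ell/\tau$. Finally, $k=O(\log p)$ gives
$$1/\tau=6p\,(4/\varepsilon^2)^{k+1}=p^{O(\log(1/\varepsilon))}.\qquad∎$$

## Appendix B: Proof of Theorem 2

**Lemma B.1.** Fix a context. Theorem 1(c) applies to a QNN satisfying Assumption 1, with any observable that is an efficiently computable $[-1,1]$-valued function of $\mathcal O_1,\dots,\mathcal O_m$.

*Proof.* Pad each $V_l$ with identity gates so that it covers all qubits. Each generator and each $\mathcal O_n$ is conjugate to $Z$ by a one-qubit unitary. Absorb these unitaries into the neighbouring gates. Then insert a $Z$ rotation on every qubit before $V_1$, which changes $|0^m\rangle$ only by a phase.

The result is fully parameterized, with $\ell=2$ and $p+m\le2p$ angles, and it has the same landscape. Averaging the surrogate over the inserted angles removes them and increases neither its rank nor its error. ∎

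We also use the following consequence of Parseval's identity. Every linear combination $g$ of monomials satisfies
$$\|\partial g/\partial\theta_i\|_2\le2\|g\|_2.\tag{B1}$$

### B.1 Regret of Surrogate-UCB

The running time follows from Theorem 1(c). With probability at least $1-\delta/2$, all surrogates have error at most $\varepsilon$. They are independent of $\boldsymbol\theta_0$. Given such surrogates, (B1) yields, for each context,
$$\mathbb E_{\boldsymbol\theta_0}\|\tilde{\boldsymbol\phi}(\mathbf x)-\boldsymbol\phi(\mathbf x)\|_2^2\le4p\Lambda^2\varepsilon^2=\frac{\zeta^2\delta}{2TK}.$$
By Markov's inequality and a union bound, with total probability at least $1-\delta$,
$$\|\tilde{\boldsymbol\phi}(\mathbf x)-\boldsymbol\phi(\mathbf x)\|_2\le\zeta\qquad\text{for all }\mathbf x\in\mathcal X_{1:TK}.\tag{B2}$$
Put $\tilde\gamma_t=\log\det(\mathbf Z_t/\lambda)$. The self-normalized inequality [1, Theorem 1] states that, with probability at least $1-\delta$,
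$$\Big\|\sum_{s\le t}\xi_s\tilde{\boldsymbol\phi}_s\Big\|_{\mathbf Z_t^{-1}}\le\nu\sqrt{\tilde\gamma_t+2\log(1/\delta)}\qquad\text{for all }t.\tag{B3}$$

Assume $\mathsf R_S$, (B2) and (B3). The residual $e(\mathbf x)=h(\mathbf x)-\tilde{\boldsymbol\phi}(\mathbf x)^\top\mathbf v$ satisfies $|e(\mathbf x)|\le S\zeta\le1/T$. With $e_s=e(\mathbf x_{s,a_s})$,
$$\mathbf Z_t^{-1}\mathbf b_t-\mathbf v=\mathbf Z_t^{-1}\Big(\sum_{s\le t}\xi_s\tilde{\boldsymbol\phi}_s+\sum_{s\le t}e_s\tilde{\boldsymbol\phi}_s-\lambda\mathbf v\Big).$$
In the $\mathbf Z_t^{-1}$ norm, the second sum is at most $(\sum_se_s^2)^{1/2}\le1$, and $\lambda\mathbf v$ is at most $\sqrt\lambda S$. Hence $\|\mathbf Z_t^{-1}\mathbf b_t-\mathbf v\|_{\mathbf Z_t}\le\beta_t$.

By optimism, the regret in round $t$ is at most $2\beta_{t-1}\|\tilde{\boldsymbol\phi}_t\|_{\mathbf Z_{t-1}^{-1}}+2/T$. It is also at most $1$, and $1\le\beta_{t-1}\le\beta_T$. The elliptical potential lemma [1, Lemma 11] states that
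$$\sum_{t=1}^T\min\big\{1,\|\tilde{\boldsymbol\phi}_t\|_{\mathbf Z_{t-1}^{-1}}^2\big\}\le2\tilde\gamma_T .$$
Cauchy–Schwarz now gives $R_T\le2\beta_T\sqrt{2T\tilde\gamma_T}+2$.

It remains to show that $\tilde\gamma_T\le\hat\gamma+1$. We have $\tilde\gamma_T=\sum_i\log(1+s_i^2/\lambda)$, where the $s_i$ are the at most $T$ singular values of the matrix $(\tilde{\boldsymbol\phi}_1,\dots,\tilde{\boldsymbol\phi}_T)$. By (B2) and Weyl's inequality, passing to the exact features moves each singular value by at most $\zeta\sqrt T$. The function $s\mapsto\log(1+s^2/\lambda)$ is $1$-Lipschitz for $\lambda\ge1$. So the sum changes by at most $\zeta T^{3/2}\le1$. Including the unplayed contexts can only increase the log-determinant. This proves (i).

### B.2 Simulation of frozen-network learners

At most $n=TK(2p+1)(3m+1)$ outcome probabilities can be needed, over all contexts, shifts, observables and outcomes. Each is a landscape covered by Lemma B.1, whose observable is a spectral projection. By periodicity, each is evaluated at a uniformly distributed point.

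Approximate each by a surrogate with accuracy and failure probability $\varepsilon'=\delta/(2nM)$, and clip its value to $[0,1]$. For the analysis, we may regard all $n$ surrogates as drawn in advance. The sum $E$ of all absolute errors satisfies $\mathbb E[E]\le2n\varepsilon'$.

Normalize each estimated outcome distribution, using an arbitrary distribution if all its entries vanish. Each is then within total variation distance $E$ of the true one. Run the learner with outcomes sampled from these distributions. Couple the two runs using the same $\boldsymbol\theta_0$, internal randomness and reward noise, and couple each shot optimally. The runs differ with probability at most $M\,\mathbb E[E]\le\delta$. This proves (ii).

### B.3 The analytic kernel

Build surrogates for $F_{\mathbf x}$ and $F_{\mathbf x'}$ with accuracy $\varepsilon'=\varepsilon/(12p\Lambda^2)$ and failure probability $\delta/2$ each. Compute $\Lambda_0^2\,\mathbb E[\nabla\hat F_{\mathbf x}^\top\nabla\hat F_{\mathbf x'}]$ exactly. By (B1) and Cauchy–Schwarz, it differs from $\mathbf K(\mathbf x,\mathbf x')$ by at most $4p\Lambda^2(2\varepsilon'+\varepsilon'^2)\le\varepsilon$. This proves (iii). ∎

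## Appendix C: Proof of Proposition 4

Take $n=p/2$ qubits. Apply to each a $Z$ rotation, a Hadamard gate, a $Z$ rotation with angle $\theta_i$, and another Hadamard gate. Let $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$ and write $o=\sum_I\hat o(I)\chi_I$. The landscape is
$$F(\boldsymbol\theta)=\sum_{I\subseteq[n]}\hat o(I)\prod_{i\in I}\cos2\theta_i .$$
The products of cosines are orthogonal, with squared norms $2^{-|I|}$.

Let $d$ be the largest integer with $\varepsilon\le\frac12(\sqrt2e)^{-d}$. For small $c_0$, we have $d=\Theta(\log(1/\varepsilon))$ and $1\le d\le\sqrt n/e^2$. Put $N=\binom nd$. Draw uniform signs $\mathbf s=(s_I)_{|I|=d}$, and set
$$P=N^{-1/2}\sum_{|I|=d}s_I\chi_I,\qquad o=\operatorname{sign}P\in\{-1,1\}.$$
Every polynomial of degree at most $d$ on the Boolean cube satisfies $\|P\|_2\le e^d\|P\|_1$ [21, Theorem 9.22]. So the vector $\mathbf u=(\hat o(I))_{|I|=d}$ satisfies
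$$\|\mathbf u\|_2\le1,\qquad\langle\mathbf u,\mathbf s\rangle=\sqrt N\,\|P\|_1\ge\sqrt Ne^{-d}.$$

A function within $\varepsilon$ of $F$ determines, through its own coefficients, a vector $\hat{\mathbf u}$ with $\|\hat{\mathbf u}-\mathbf u\|_2\le2^{d/2}\varepsilon\le e^{-d}/2$. Hence
$$\|\hat{\mathbf u}\|_2\le2,\qquad\langle\hat{\mathbf u},\mathbf s\rangle\ge\sqrt Ne^{-d}/2 .$$
For a fixed $\hat{\mathbf u}$, Hoeffding's inequality bounds the probability of this event by $\exp(-Ne^{-2d}/32)$.

Each measurement or call returns one bit. With its internal randomness fixed, an algorithm making at most $M$ of them has at most $2^M$ possible outputs. A success probability of $1/2$ therefore requires $2^M\exp(-Ne^{-2d}/32)\ge1/2$. Since $Ne^{-2d}\ge(n/(e^2d))^d\ge n^{d/2}$, we conclude that
$$M\ge\frac{n^{d/2}}{32}-1=p^{\Omega(\log(1/\varepsilon))}.\qquad∎$$
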